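# A One-Step Lyapunov Proof of Partial Resilient Leader-Follower Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work revisits the convergence theorem of Lee and Panagou for the Bootstrap Percolation and Mean Subsequence Reduced (BP-MSR) algorithm. The theorem allows any sequence of digraphs. It assumes $F$-local adversaries with binary activation messages, averaging weights bounded away from zero, and an eventually constant reference. Then every non-adversarial follower that is active infinitely often converges to the reference. Moreover, once the reference settles, no non-adversarial follower leaves the convex hull of the reference and the non-adversarial states at that time. The existing proof tracks nested sets of followers over successive time horizons. We replace it with a single one-step inequality: a geometrically weighted sum of the sorted tracking errors drops by at least a fixed multiple of the largest active error. The proof is self-contained and also shows that this error is summable over time. It adapts sorting techniques of Chazelle and of Hendrickx and Tsitsiklis.

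## I. Introduction

In resilient consensus, non-adversarial (normal) agents must reach agreement although some of their neighbors lie. *Mean Subsequence Reduced* (MSR) algorithms achieve this by trimming extreme values before averaging, provided the communication graph is sufficiently robust [1], [2].

In the leader-follower version, the agreed value must be a reference supplied by leaders. Sufficient conditions were given for fixed graphs in [3], for time-varying graphs in [4], and for multi-hop communication in [5]. Each is a condition on the whole network. Lee and Panagou [6] avoided such conditions with the *Bootstrap Percolation and MSR* (BP-MSR) algorithm, in which a follower transmits and updates only after a percolation process activates it. Their main theorem states that, under locally bounded adversaries, normal followers that are active infinitely often converge to an eventually constant reference.

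The proof in [6], the only one we know, follows the method of [4]. It discards the followers that eventually fall silent, builds nested sets of followers and a sequence of time horizons, propagates upper and lower bounds across each horizon, and then iterates the whole construction. We show that **it is enough to compare two consecutive time steps**.

Our technique comes from averaging systems without adversaries. Hendrickx and Tsitsiklis [7] used geometrically weighted sums of sorted states for cut-balanced systems in continuous time. The closest argument is due to Chazelle [8], whose *twist systems* bound each sorted state after a step by means of the adjacent sorted state before it; see also [9]. These works treat reciprocal interactions, whereas here the graphs are arbitrary and the leaders listen to no one. We observe that percolation and trimming together give one half of Chazelle's bound for the absolute tracking errors, and that this half suffices.

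*Contributions:* We work under the hypotheses of [6]: $F$-local adversaries, binary activation messages, weights bounded away from zero, and an eventually constant reference.

- We prove [6, Theorem 1] from one Lyapunov inequality. The proof invokes no external result and no notion of graph robustness.
- From the same inequality, we bound the sum over time of the largest error among active normal agents. The bound is independent of the graph sequence and of the adversaries' messages.

## II. Preliminaries

Let $\mathbb G=(\mathcal G[t])_{t\in\mathbb Z_{\ge0}}$ be a sequence of simple digraphs on a finite set $\mathcal V$ of agents. At time $t$, agent $i$ can hear the agents in its in-neighbor set $\mathcal N_i[t]$, and it holds a state $x_i[t]\in\mathbb R$. The set $\mathcal V$ is partitioned into leaders $\mathcal L$ and followers $\mathcal F$, with $f=|\mathcal F|$. The leaders share a reference $f_r:\mathbb Z_{\ge0}\to\mathbb R$.

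### A. Bootstrap Percolation

Within each time step $t$, the agents run $f$ iterations of bootstrap percolation with a threshold $r$. Leaders start from $q_i[t,0]=1$ and followers from $q_i[t,0]=0$. For $k=1,\dots,f$,

$$
q_i[t,k]=\begin{cases}1&\text{if } q_i[t,k-1]=1\ \text{ or }\ \sum_{j\in\mathcal N_i[t]}q_j^i[t,k-1]\ge r,\\ 0&\text{otherwise,}\end{cases}\tag{1}
$$

where $q_j^i[t,k-1]$ is the value that $j$ reports to $i$. We write $q_i[t]=q_i[t,f]$ and call $i$ *active* at time $t$ if $q_i[t]=1$.

### B. Resilient Consensus

**Definition 1 (Adversarial and normal agents).** Agents in a set $\mathcal A\subset\mathcal V$ are *adversaries*. They may send arbitrary states and activation reports, and may send different ones to different recipients. Agents in $\mathcal M=\mathcal V\setminus\mathcal A$ are *normal*: they follow the protocol and report truthfully.

As in [6], the sets $\mathcal L_{\mathcal M}=\mathcal L\cap\mathcal M$ and $\mathcal F_{\mathcal M}=\mathcal F\cap\mathcal M$ are nonempty, and the adversaries are restricted in two ways.

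**Assumption 1.** Every activation report sent by an adversary is $0$ or $1$.

**Definition 2 ($F$-local).** The set $\mathcal A$ is *$F$-local* if $|\mathcal N_i[t]\cap\mathcal A|\le F$ for all $i\in\mathcal M$ and all $t$.

## III. Problem Statement

On an arbitrary graph sequence, some followers may be cut off from the leaders. Convergence is therefore required only of a subset.

**Definition 3 ([6]).** The followers in a nonempty set $\mathcal F_{\mathcal C}\subseteq\mathcal F_{\mathcal M}$ achieve *partial resilient leader-follower consensus* if

$$\lim_{t\to\infty}|x_i[t]-f_r[t]|=0\qquad\forall i\in\mathcal F_{\mathcal C},$$

whatever the initial states are and whatever states the adversaries send.

**Problem 1.** Given Assumption 1, an $F$-local set $\mathcal A$, and an eventually constant reference, show that the BP-MSR algorithm achieves this for the normal followers that are active infinitely often. No bound on the time between activations may be assumed.

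## IV. Partial Resilient Leader-Follower Consensus

We first recall the algorithm of Lee and Panagou. A constant $\alpha\in(0,1)$ is fixed throughout.

> **Algorithm 1: BP-MSR with parameter $F$ [6], for a normal agent $i$ at time $t$**
>
> 1. Compute $q_i[t]$ by (1) with $r=2F+1$.
> 2. Send $x_i[t]$ to all out-neighbors if and only if $i$ is active. (Normal leaders are always active.)
> 3. If $i$ is a leader, set $x_i[t+1]=f_r[t]$.
> 4. If $i$ is an inactive follower, set $x_i[t+1]=x_i[t]$.
> 5. If $i$ is an active follower, discard the $F$ largest received values strictly above $x_i[t]$ and the $F$ smallest strictly below it. On a side with fewer than $F$ values, discard them all. The remaining values, together with $x_i[t]$, are *retained*. Set $x_i[t+1]$ to a convex combination of the retained values in which every weight is at least $\alpha$.

Received values are counted once per sender, and ties are broken arbitrarily.

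The largest tracking error need not decrease in a given step, and individual errors can grow. The idea of the proof is to follow the errors by rank instead of by agent. With geometric weights on the ranks, the bounds on their changes telescope.

### A. Analysis of the BP-MSR Algorithm

In Lemmas 1–3, Assumption 1 holds, $\mathcal A$ is $F$-local, and $t$ is a fixed time at which all normal agents run Algorithm 1. The first lemma records standard properties of trimming (cf. [1], [4]).

**Lemma 1.** *Let $i$ be an active normal follower and let $J$ be a closed interval.*

*(a) If $J$ contains the states of all active normal agents, then every value retained by $i$ lies in $J$.*

*(b) If $J$ contains $x_i[t]$, or the states of $F+1$ active normal in-neighbors of $i$, then some value retained by $i$ lies in $J$.*

*Proof.* (a) Received values above $J$ come from adversaries, so there are at most $F$ of them. They exceed $x_i[t]$ and all other received values, so they are discarded. The same reasoning applies below $J$.

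(b) The value $x_i[t]$ is always retained. If it is not in $J$, then the $F+1$ given states lie on one side of it, and at most $F$ of them are discarded. ∎

The second lemma is the usual link between percolation and reachability (cf. [10] and [6, Lemma 2]), which we prove directly.

**Lemma 2.** *If $\mathcal S\subseteq\mathcal F_{\mathcal M}$ contains an active follower, then some active $i\in\mathcal S$ has at least $F+1$ active normal in-neighbors outside $\mathcal S$.*

*Proof.* Choose $i\in\mathcal S$ and $k$ with $q_i[t,k]=1$ and $k$ as small as possible. Then $k\ge1$, and by (1) and Assumption 1, at least $2F+1$ in-neighbors $j$ reported $q_j^i[t,k-1]=1$. At least $F+1$ of them are normal and so have $q_j[t,k-1]=1$. These agents are active, and they lie outside $\mathcal S$ because $k$ is minimal. ∎

Now fix $C_r\in\mathbb R$ and call $|x_i[t]-C_r|$ the *error* of agent $i$. Let $p=|\mathcal F_{\mathcal M}|$, and let $y_1[t]\ge\dots\ge y_p[t]$ be the errors of the normal followers in sorted order. Define

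$$
V[t]=\sum_{\ell=1}^{p}\alpha^{\ell}\,y_\ell[t],\qquad E[t]=\max_{i\in\mathcal M:\ q_i[t]=1}|x_i[t]-C_r| .
$$

**Lemma 3.** *If every normal leader has state $C_r$ at time $t$, then*

$$V[t+1]\le V[t]-\alpha^{p+1}E[t].\tag{2}$$

*Proof.* If no normal follower is active, then $V[t+1]=V[t]$ and $E[t]=0$. Otherwise, write $y_\ell=y_\ell[t]$, $y'_\ell=y_\ell[t+1]$, and $y_{p+1}=0$. Number the normal followers so that follower $\ell$ has error $y_\ell$ at time $t$. Let $h$ be the smallest index of an active one, so that $E[t]=y_h$.

By Lemma 1(a), every retained value is within $y_h$ of $C_r$. Hence followers $h,\dots,p$ have new errors at most $y_h$, while followers $1,\dots,h-1$ do not move. This gives $y'_\ell=y_\ell$ for $\ell<h$. We claim that

$$y'_\ell\le b_\ell:=(1-\alpha)\,y_h+\alpha\,y_{\ell+1},\qquad h\le\ell\le p.\tag{3}$$

Let $\mathcal S=\{1,\dots,\ell\}$ and $J=[C_r-y_{\ell+1},\,C_r+y_{\ell+1}]$. Every normal agent outside $\mathcal S$, leader or follower, has its state in $J$. An active follower that retains a value in $J$ has new error at most $b_\ell$, because that value has weight at least $\alpha$ and $y_{\ell+1}\le y_h$. The following therefore have new error at most $b_\ell$:

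- *Each of the followers $\ell+1,\dots,p$.* If active, it retains its own state, which is in $J$. If inactive, it keeps an error of at most $y_{\ell+1}\le b_\ell$.
- *At least one follower in $\mathcal S$.* Since $h\in\mathcal S$, Lemma 2 gives an active $i\in\mathcal S$ with $F+1$ active normal in-neighbors outside $\mathcal S$. By Lemma 1(b), it retains a value in $J$.

Thus at most $\ell-1$ of the $p$ new errors exceed $b_\ell$, which proves (3). Consequently,

$$
\begin{aligned}
V[t+1]-V[t]&\le\sum_{\ell=h}^{p}\alpha^\ell(b_\ell-y_\ell)\\
&=\sum_{\ell=h}^{p}\Big(\alpha^{\ell}(y_h-y_\ell)-\alpha^{\ell+1}(y_h-y_{\ell+1})\Big)=-\alpha^{p+1}y_h .\qquad\blacksquare
\end{aligned}
$$

Write $m[t]=\min_{i\in\mathcal M}x_i[t]$ and $M[t]=\max_{i\in\mathcal M}x_i[t]$. We can now prove the theorem of Lee and Panagou.

**Theorem 1 ([6, Theorem 1]).** *Let Assumption 1 hold, let $\mathbb G$ be any sequence of digraphs in which $\mathcal A$ is $F$-local, and let $f_r[t]=C_r$ for all $t\ge t_C$. Suppose every normal agent runs the BP-MSR algorithm with parameter $F$ for all $t\ge t_C$. Then:*

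- *For all $i\in\mathcal F_{\mathcal M}$ and $t\ge t_C$, the state $x_i[t]$ lies in the smallest interval $J_C$ containing $[m[t_C],M[t_C]]$ and $C_r$. In particular, $x_i[t]\in[m[t_C],M[t_C]]$ if the normal leaders hold $C_r$ at time $t_C$, as they are taken to in [6].*
- *If $\mathcal F_{\mathcal C}=\{i\in\mathcal F_{\mathcal M}\mid\limsup_{t\to\infty}q_i[t]=1\}$ is nonempty, its members achieve partial resilient leader-follower consensus.*

*Proof.* **First Claim:** All normal states lie in $J_C$ at time $t_C$. If they do at a time $t\ge t_C$, they also do at time $t+1$. Indeed, leaders move to $C_r$, inactive followers stay where they are, and active followers average values in $J_C$ by Lemma 1(a).

**Second Claim:** The normal leaders hold $C_r$ at every $t>t_C$. Summing (2) over these times and using $V\ge0$ gives

$$\sum_{t>t_C}E[t]\le\alpha^{-(p+1)}\,V[t_C+1]<\infty,\tag{4}$$

so $E[t]\to0$. For $i\in\mathcal F_{\mathcal C}$ and $t>t_C$, let $\tau\ge t$ be the first time from $t$ onward at which $i$ is active. Its state is unchanged from $t$ to $\tau$, so

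$$|x_i[t]-C_r|=|x_i[\tau]-C_r|\le E[\tau].$$

Since $\tau\ge t$, the right side tends to $0$ as $t\to\infty$. ∎

When $\mathcal F_{\mathcal C}=\mathcal F_{\mathcal M}$, all normal followers converge, which is [6, Corollary 1].

**Remark 1.** The proof in [6] takes the normal leaders' states to equal $C_r$ for all $t\ge t_C$. The rule $x_i[t+1]=f_r[t]$ by itself ensures this only for $t>t_C$. Theorem 1 covers both readings. Under the first, it is exactly the statement in [6]. Under the second, $C_r$ must be adjoined to the interval, as Example 3 shows.

**Remark 2.** Inequality (3) and the counting that proves it are the counterpart, for errors sorted in decreasing order, of inequality (3) in the proof of [8, Theorem 2.1] (arXiv numbering). There, the one additional agent in the count is supplied by an undirected edge. Here it is supplied by Lemmas 1 and 2. The function $V$ is modeled on the weighted sums in [7].

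### B. Tracking Error Analysis

The proof gives more than convergence, since (4) bounds the total error accumulated at active times.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $D=\max_{i\in\mathcal M}|x_i[t_C]-C_r|$. Then*

$$\sum_{t>t_C}E[t]\le D\sum_{\ell=1}^{p}\alpha^{-\ell}.$$

*Proof.* The first claim of Theorem 1 gives $y_\ell[t_C+1]\le D$ for every $\ell$. Substituting this into (4) gives the bound. ∎

In particular, for every $\epsilon>0$, there are at most $(D/\epsilon)\sum_{\ell=1}^p\alpha^{-\ell}$ times $t>t_C$ at which some normal agent transmits a state whose error is $\epsilon$ or more.

## V. Examples

The following examples are computed exactly, and none of them needs an adversary.

*1) Equality in Lemma 3:* Let $F=0$ and $\alpha\le1/2$. Take a directed path that starts at a leader with state $C_r=0$ and passes through $p\ge2$ followers with state $1$. Each follower puts weight $\alpha$ on its predecessor and $1-\alpha$ on itself. All followers are active, but in the first step only the one next to the leader moves, to $1-\alpha$. The largest error remains $1$, while $V$ falls by exactly $\alpha^{p+1}$. The constant in (2) is therefore attained.

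*2) Unbounded Gaps Between Activations:* Let $F=1$ and $t_C=0$. Take three leaders with state $C_r=0$ and one follower $i$ with $x_i[0]=1$ that uses equal weights. Connect the leaders to $i$ only at the times $1,2,4,8,\dots$. At each activation, $i$ retains its own state and two zeros, so $x_i[2^j]=3^{-j}$. The follower converges, but not exponentially in $t$.

The last step of the proof in [6] repeats a contraction by $1-\alpha^{\overline T}$ over consecutive windows of a single length $\overline T$. This example admits no such $\overline T$, so that step does not hold as written for arbitrary graph sequences. The theorem is unaffected, as the proof in Section IV uses no windows.

*3) The Leaders' States at $t_C$:* Take the agents of Example 2, with the three edges always present. Let every state be $0$ at time $t_C$, and let $C_r=1$. The leaders reach $1$ at time $t_C+1$, and then $x_i[t_C+2]=2/3$. This value lies in $J_C=[0,1]$ but not in $[m[t_C],M[t_C]]=\{0\}$.

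## VI. Conclusions

This paper gives a short, self-contained proof of the partial resilient leader-follower consensus theorem of Lee and Panagou under its original hypotheses. Trimming and percolation bound each sorted error after one step, and these bounds telescope into a Lyapunov inequality. Summing the inequality yields convergence of every normal follower that is active infinitely often. It also yields an explicit bound on the total active error that is uniform over graph sequences.
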